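# A Short Proof of One-sided Matrix Completion from Two Observations Per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion is the problem of estimating $\frac1m X^TX$ from a few entries of a tall rank-$r$ matrix $X\in\mathbb R^{m\times d}$. Cao, Liang, and Valiant (2023) showed that two random entries per row are enough: for bounded $X$, least squares with a nuclear norm penalty has mean squared error $O(rd\log d/m)$. Their analysis needs a gradient bound and a restricted strong convexity lemma, and the latter rests on Talagrand's inequality and a two-parameter peeling argument. How much of this machinery does the theorem require? We give a proof that uses none of these steps. It consists of one exponential moment bound over one nuclear norm ball, followed by a few lines of convexity. The estimator, regularization strength, and hypotheses are unchanged, and the error constant is explicit. Beyond elementary facts, the only result we quote is the Golden–Thompson inequality.

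## 1. Introduction

One-sided matrix completion, the problem of learning the rowspace of a matrix that is too sparsely observed to be filled in, arises in tall datasets such as low-coverage genome sequences. Cao, Liang, and Valiant (2023) studied its extreme case, where each row of $X$ reveals two random entries. They fit a matrix to the products of the observed entries, with a nuclear norm penalty, and showed that it is close to $\Theta^*=\frac1mX^TX$. The estimator is simple, but its analysis is long. Is there an equally simple reason why it works?

In this paper, we give a short and self-contained proof of their main theorem. The original proof expands the loss around $\Theta^*$ into a linear term and a quadratic term, and it controls each with its own concentration argument. The quadratic term is the expensive one, because it is bounded at every scale of the Frobenius and nuclear norms.

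So how can this work be avoided? We leave the loss in one piece and examine it at one scale. Since the objective is convex, it is enough to show that it exceeds its value at $\Theta^*$ on a single nuclear norm sphere around $\Theta^*$. Since each term of the loss is Lipschitz on the feasible set, the fluctuation of the whole loss inside that sphere reduces to the norm of one random sign matrix. We make this reduction inside an exponential moment, so Markov's inequality finishes the argument.

These devices are not new. We take the localization from van de Geer (2008), and our deviation bound follows the pattern of Davenport et al. (2014); Section 5 gives full credits. Our contribution is to show that they replace the whole of the original analysis, with constants good enough for the original regularization strength.

## 2. Main Result

**Notation**: $\|A\|_{\max}$, $\|A\|_{\rm op}$, $\|A\|_{\rm nuc}$, and $\|A\|_F$ are the largest absolute entry and the operator, nuclear, and Frobenius norms of $A$. We write $[d]=\{1,\dots,d\}$, and $E_{j,k}=e_je_k^T$ is a $d\times d$ matrix unit. Throughout, $\varepsilon_1,\dots,\varepsilon_m$ are independent uniform signs, independent of everything else.

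We work in the model of Cao et al. (2023). The matrix $X\in\mathbb R^{m\times d}$ is fixed, with $d\ge2$. Row $i$ is observed in columns $a(i)$ and $b(i)$, where the pairs $(a(i),b(i))$ are independent and uniform among ordered pairs of distinct elements of $[d]$. Their estimator of $\Theta^*=\frac1mX^TX$ is

$$
\hat\Theta\in\operatorname*{argmin}_{\|\Theta\|_{\max}\le\alpha}\ \mathcal L(\Theta)+\lambda\|\Theta\|_{\rm nuc},\tag{1}
$$

$$
\mathcal L(\Theta)=\frac1{4m}\sum_{i=1}^m\ \sum_{j,k\in\{a(i),b(i)\}}(\Theta_{j,k}-X_{i,j}X_{i,k})^2.\tag{2}
$$

**Theorem 2.1** (Main result). *Suppose that $X$ has rank $r$ and $\|X\|_{\max}^2\le\alpha$. Let $\delta>0$ satisfy $m\ge d(\log d+\delta)$, and take $\lambda=16\alpha\sqrt{\frac{\log d+\delta}{dm}}$. With probability at least $1-2e^{-\delta}$, every minimizer in Equation 1 satisfies*

$$
\frac1{d^2}\|\hat\Theta-\Theta^*\|_F^2\le 224^2\,\alpha^2\,\frac{rd(\log d+\delta)}{m}.
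$$

This implies Theorem 2.1 of Cao et al. (2023), which has an unspecified universal constant and probability $1-3e^{-\delta}$.

### 2.1 Comparing the proofs

The table records what becomes of each step of the original argument.

| Cao et al. (2023) | This paper |
|---|---|
| Gradient bound, by permuting the rows and applying matrix Bernstein to three sums | Not needed |
| Restricted strong convexity, by symmetrization, contraction, and a second matrix Bernstein bound | One exponential moment bound for the whole loss |
| Talagrand's (functional Bernstein) inequality | Markov's inequality |
| Peeling over the Frobenius and nuclear norms | One fixed radius |
| Separate diagonal and off-diagonal arguments | One argument |
| Decomposability and a cone condition on the error | One norm inequality |

The savings do not come from stronger citations. Appendix A proves both the contraction inequality and the random matrix bound that we use, whereas the original proof quotes its versions of them.

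## 3. Warmup: the expected loss

To see which radius matters, we first ignore the randomness in the loss. Write a candidate as $\Theta^*+\Delta$, and define the excess loss and the excess objective by

$$
R(\Delta)=\mathcal L(\Theta^*+\Delta)-\mathcal L(\Theta^*),\qquad
F(\Delta)=R(\Delta)+\lambda\big(\|\Theta^*+\Delta\|_{\rm nuc}-\|\Theta^*\|_{\rm nuc}\big).
$$

Each $\Theta^*_{j,k}$ is the average of $X_{i,j}X_{i,k}$ over the rows, so $\mathbb ER$ has no linear term, and we find $\mathbb ER(\Delta)\ge\frac1{2d^2}\|\Delta\|_F^2$. Because $\Theta^*$ has rank $r$, adding $\Delta$ changes its nuclear norm by at least $\|\Delta\|_{\rm nuc}-3\sqrt r\|\Delta\|_F$. Completing the square gives

$$
\mathbb EF(\Delta)\ge\frac1{4d^2}\|\Delta\|_F^2+\lambda\|\Delta\|_{\rm nuc}-9\lambda^2rd^2.
$$

On the sphere $\|\Delta\|_{\rm nuc}=\rho$ with $\rho=50\lambda rd^2$, the right side is at least $\frac{41}{50}\lambda\rho$. The actual objective $F$ therefore stays positive there as long as it falls below its mean by at most $\frac45\lambda\rho$.

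## 4. Proof sketch

We only need to control this deviation for feasible errors, so we define

$$
K_\rho=\{\Delta\in\mathbb R^{d\times d}:\ \|\Theta^*+\Delta\|_{\max}\le\alpha,\ \|\Delta\|_{\rm nuc}\le\rho\}.
$$

The proof has three parts, of which the warmup used the first two.

(a) Section A.2 (expected loss): $\mathbb ER(\Delta)\ge\frac1{2d^2}\|\Delta\|_F^2$.

(b) Section A.3 (growth of the penalty): $\|\Theta^*+\Delta\|_{\rm nuc}-\|\Theta^*\|_{\rm nuc}\ge\|\Delta\|_{\rm nuc}-3\sqrt r\|\Delta\|_F$.

(c) Section A.4 (deviation bound): with high probability, $R\ge\mathbb ER-\frac45\lambda\rho$ throughout $K_\rho$.

Together they make $F$ positive at every feasible error of nuclear norm $\rho$. By convexity, $F\le0$ on the segment from $0$ to $\hat\Theta-\Theta^*$, so this segment cannot reach the sphere. The error therefore lies in $K_\rho$, where the same three inequalities bound its Frobenius norm.

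For (c), we view the four terms contributed by row $i$ as the average of one term at a random position $(j_i,k_i)$. Symmetrization and contraction then remove $X$ from the problem and leave the matrix $\sum_i\varepsilon_iE_{j_i,k_i}$. Our bound on its norm uses only independence across rows and the uniform marginals of $j_i$ and $k_i$. This is why the heavily sampled diagonal needs no separate treatment.

## 5. Related Work

**One-sided matrix completion.** The model, the estimator, and the theorem are due to Cao et al. (2023), and theirs is the only earlier proof of the theorem that we know. Their gradient bound inserts independent signs into differences indexed by two random permutations $\sigma,\tilde\sigma$ of the rows. That step needs further justification, because exchanging $\sigma(i)$ and $\tilde\sigma(i)$ for only some $i$ need not produce permutations. The issue does not arise here, since we compare each row with a fresh sample from the same row. Zhang et al. (2026) analyze a different, non-convex estimator under Bernoulli sampling. They assume that the rows are drawn from $r$ fixed vectors, and their sample size grows with $r^5$ and the condition number, so their result does not imply Theorem 2.1.

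**Nuclear norm penalized least squares.** The original proof follows Negahban and Wainwright (2012). Klopp (2014) treats general sampling distributions, again with a concentration inequality for suprema and a peeling argument. Koltchinskii et al. (2011) avoid these tools by replacing the quadratic part of the loss with its expectation, which changes the estimator. Our Lemma A.2 is a standard form of decomposability (Negahban et al., 2012); see also Lemma 2.3 of Elsener and van de Geer (2018).

**Lipschitz losses and localization.** The work closest to our proof comes from this literature. Controlling the whole excess loss on a fixed ball, and using convexity to trap the estimator there, is the approach of van de Geer (2008) for the lasso; see also Bühlmann and van de Geer (2011, Chapter 6). Elsener and van de Geer (2018) and Alquier et al. (2019) analyze nuclear norm penalties with Lipschitz losses and i.i.d. observations. The former assume a deviation bound at all scales in their deterministic theorems, and then verify it for the Huber and absolute losses.

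**Deviation bounds from moments.** Davenport et al. (2014) combine symmetrization, contraction, and Markov's inequality for high moments over a nuclear norm ball. Their ball is centered at zero and gives the slower square-root rate, while ours is centered at $\Theta^*$ and shrinks with $m$. Belloni and Chernozhukov (2011) use exponential moments in a similar way for sparse quantile regression. Lemma A.3 is a special case of the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12 and its proof). Lemma A.4 applies the method of Ahlswede and Winter (2002), which Gross (2011) and Recht (2011) used to simplify the theory of exact matrix completion.

## 6. Conclusion and Future Directions

The guarantee for two observations per row follows from convexity and a single deviation bound, and the rank enters only through the deterministic Lemma A.2. We have not optimized the constant. One limitation is that keeping a single random position per row cannot capture the benefit of further observations. It would be interesting to find an equally short argument that gives the right rate when each row has more than two.

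## A. Proofs

### A.1 Setup

We assume the hypotheses of Theorem 2.1, keep the definitions of $R$, $F$, and $K_\rho$ from Sections 3 and 4, and write $t=\log d+\delta$. If $X=0$, the only minimizer is $0$, so we may assume $r\ge1$ and $\alpha>0$. The entries of $\Theta^*$ are averages of products $X_{i,j}X_{i,k}\in[-\alpha,\alpha]$, so $\Theta^*$ is feasible.

Given the observed pairs, draw $j_i$ and $k_i$ uniformly from $\{a(i),b(i)\}$, with all $2m$ draws independent. Equation 2 then becomes

$$
\mathcal L(\Theta)=\frac1m\sum_{i=1}^m\mathbb E\big[(\Theta_{j_i,k_i}-X_{i,j_i}X_{i,k_i})^2\,\big|\,a,b\big].\tag{3}
$$

Unconditionally, the positions $(j_i,k_i)$ are i.i.d. with law $\pi_{j,j}=\frac1{2d}$ and $\pi_{j,k}=\frac1{2d(d-1)}$ for $j\ne k$. In particular, every $\pi_{j,k}$ is at least $\frac1{2d^2}$, and each of $j_i$ and $k_i$ is uniform on $[d]$.

### A.2 Expected loss

**Lemma A.1.** *For every fixed $\Delta$, we have $\mathbb ER(\Delta)\ge\frac1{2d^2}\|\Delta\|_F^2$.*

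*Proof.* By Equation 3 and the definition of $\Theta^*$,

$$
\mathbb ER(\Delta)=\sum_{j,k}\pi_{j,k}\Big[\Delta_{j,k}^2+2\Delta_{j,k}\Big(\Theta^*_{j,k}-\frac1m\sum_{i}X_{i,j}X_{i,k}\Big)\Big]=\sum_{j,k}\pi_{j,k}\Delta_{j,k}^2\ge\frac{\|\Delta\|_F^2}{2d^2}.\qquad\square
$$

### A.3 Growth of the penalty

**Lemma A.2.** *For every $\Delta$, we have $\|\Theta^*+\Delta\|_{\rm nuc}-\|\Theta^*\|_{\rm nuc}\ge\|\Delta\|_{\rm nuc}-3\sqrt r\|\Delta\|_F$.*

*Proof.* Let $P$ be the orthogonal projection onto the range of the symmetric rank-$r$ matrix $\Theta^*$, and let $P'=I-P$. The matrix $J=P-P'$ is orthogonal, and $\frac12(M+JMJ)=PMP+P'MP'$ is block diagonal. Hence $\|M\|_{\rm nuc}\ge\|PMP\|_{\rm nuc}+\|P'MP'\|_{\rm nuc}$ for any $M$. Taking $M=\Theta^*+\Delta$ gives

$$
\|\Theta^*+\Delta\|_{\rm nuc}\ge\|\Theta^*+P\Delta P\|_{\rm nuc}+\|\Delta-P\Delta-P'\Delta P\|_{\rm nuc}.
$$

Each of $P\Delta P$, $P\Delta$, and $P'\Delta P$ has rank at most $r$ and Frobenius norm at most $\|\Delta\|_F$, so each has nuclear norm at most $\sqrt r\|\Delta\|_F$. The triangle inequality finishes the proof. $\square$

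### A.4 Deviation bound

We first prove two known facts about random signs.

**Lemma A.3** (Contraction; Ledoux and Talagrand, 1991). *Let $T\subset\mathbb R^m$ be nonempty and bounded, let $s>0$, and let $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\phi_i(0)=0$. Then*

$$
\mathbb E\sup_{x\in T}\exp\Big(s\sum_i\varepsilon_i\phi_i(x_i)\Big)\le\mathbb E\sup_{x\in T}\exp\Big(s\sum_i\varepsilon_ix_i\Big).
$$

*Proof.* We replace the $\phi_i$ by the identity one at a time. Condition on all signs except $\varepsilon_i$, and let $h(x)$ be the sum of the other $m-1$ terms. Define $c,u\in\mathbb R$ by the two equations $\sup_{x\in T}(h(x)\pm x_i)=c\pm u$. Then $h(x)+|x_i-u|\le c$ on $T$, so the Lipschitz property gives $h(x)\pm\phi_i(x_i)\le c\pm\phi_i(u)$. Since $|\phi_i(u)|\le|u|$,

$$
\mathbb E_{\varepsilon_i}\sup_{x\in T}e^{s(h(x)+\varepsilon_i\phi_i(x_i))}\le e^{sc}\cosh(s\phi_i(u))\le e^{sc}\cosh(su)=\mathbb E_{\varepsilon_i}\sup_{x\in T}e^{s(h(x)+\varepsilon_ix_i)}.\qquad\square
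$$

The next lemma uses the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): for real symmetric matrices $A$ and $B$ of the same size, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Lemma A.4** (after Ahlswede and Winter, 2002). *Let $S=\sum_{i=1}^m\varepsilon_iE_{j_i,k_i}$. For $0\le\xi\le1$,*

$$
\mathbb E\,e^{\xi\|S\|_{\rm op}}\le2d\exp\Big(\frac{3m\xi^2}{5d}\Big).
$$

*Proof.* Let $H_i=\begin{pmatrix}0&E_{j_i,k_i}\\E_{k_i,j_i}&0\end{pmatrix}$, so that $\|S\|_{\rm op}$ is the largest eigenvalue of $\sum_i\varepsilon_iH_i$. The square $H_i^2=\operatorname{diag}(E_{j_i,j_i},E_{k_i,k_i})$ is a projection with mean $I_{2d}/d$. Odd powers of $\varepsilon_iH_i$ have mean zero, so

$$
\mathbb E\,e^{\xi\varepsilon_iH_i}=\gamma I_{2d},\qquad\gamma=1+\frac{\cosh\xi-1}{d}.
$$

By Golden–Thompson and independence, we can remove the summands one at a time, at the cost of a factor $\gamma$ each:

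$$
\mathbb E\,e^{\xi\|S\|_{\rm op}}\le\mathbb E\operatorname{tr}e^{\xi\sum_{i\le m}\varepsilon_iH_i}\le\gamma\,\mathbb E\operatorname{tr}e^{\xi\sum_{i\le m-1}\varepsilon_iH_i}\le\dots\le2d\,\gamma^m.
$$

The claim follows from $1+x\le e^x$ and $\cosh\xi-1\le(\cosh1-1)\xi^2\le\frac35\xi^2$. $\square$

**Lemma A.5.** *Fix $\rho>0$, and let $Z=\sup_{\Delta\in K_\rho}\big(\mathbb ER(\Delta)-R(\Delta)\big)$. Then $\mathbb P\big(Z>\frac45\lambda\rho\big)\le2e^{-\delta}$.*

*Proof.* The function $g_i(z)=(z-X_{i,j_i}X_{i,k_i})^2/(4\alpha)$ is 1-Lipschitz on $[-\alpha,\alpha]$. Extend it continuously by constants outside this interval, and set

$$
\phi_i(x)=g_i(\Theta^*_{j_i,k_i}+x)-g_i(\Theta^*_{j_i,k_i}),\qquad f_i(\Delta)=\phi_i(\Delta_{j_i,k_i}).
$$

Then $\phi_i$ is 1-Lipschitz on $\mathbb R$ and vanishes at $0$. Define $f_i'$ in the same way from an independent copy of all the indices. By Equation 3, for $\Delta\in K_\rho$,

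$$
\mathbb ER(\Delta)-R(\Delta)=\frac{4\alpha}m\,\mathbb E\Big[\sum_i\big(f_i'(\Delta)-f_i(\Delta)\big)\,\Big|\,a,b\Big].
$$

Let $\xi=\sqrt{dt/m}$. We have $\xi\le1$ because $m\ge dt$, and the choice of $\lambda$ gives $\frac{2t}\lambda\cdot\frac{4\alpha}m=\frac\xi2$. With all suprema taken over $\Delta\in K_\rho$,

$$
\begin{aligned}
\mathbb E\exp\Big(\frac{2tZ}{\lambda\rho}\Big)
&\overset{(i)}{\le}\mathbb E\sup\exp\Big(\frac\xi{2\rho}\sum_i\big(f_i'(\Delta)-f_i(\Delta)\big)\Big)\\
&\overset{(ii)}{=}\mathbb E\sup\exp\Big(\frac\xi{2\rho}\sum_i\varepsilon_i\big(f_i'(\Delta)-f_i(\Delta)\big)\Big)\\
&\overset{(iii)}{\le}\mathbb E\sup\exp\Big(\frac\xi\rho\sum_i\varepsilon_if_i(\Delta)\Big)\\
&\overset{(iv)}{\le}\mathbb E\sup\exp\Big(\frac\xi\rho\sum_i\varepsilon_i\Delta_{j_i,k_i}\Big)\\
&\overset{(v)}{\le}\mathbb E\,e^{\xi\|S\|_{\rm op}}\overset{(vi)}{\le}2d\,e^{3t/5}.
\end{aligned}
$$

The steps are justified as follows.

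- (i) is Jensen's inequality, conditionally on $a,b$.
- (ii) holds because $f_1,f_1',\dots,f_m,f_m'$ are independent and $f_i'$ has the law of $f_i$, so swapping within any pairs preserves the joint law. Different rows need not have the same law.
- (iii) uses $e^{(x+y)/2}\le\frac12(e^x+e^y)$, and the fact that the processes $\sum_i\varepsilon_if_i'$ and $-\sum_i\varepsilon_if_i$ each have the law of $\sum_i\varepsilon_if_i$.
- (iv) is Lemma A.3, conditionally on the indices, with $T=\{(\Delta_{j_i,k_i})_{i\le m}:\Delta\in K_\rho\}$.
- (v) uses $\sum_i\varepsilon_i\Delta_{j_i,k_i}=\operatorname{tr}(S^T\Delta)\le\|S\|_{\rm op}\|\Delta\|_{\rm nuc}\le\rho\|S\|_{\rm op}$.
- (vi) is Lemma A.4.

Markov's inequality now gives $\mathbb P\big(Z>\frac45\lambda\rho\big)\le2d\,e^{3t/5-8t/5}=2e^{-\delta}$. $\square$

### A.5 Proof of theorem

*Proof of Theorem 2.1.* Set $\rho=50\lambda rd^2$. By Lemma A.5, the event $Z\le\frac45\lambda\rho=40\lambda^2rd^2$ has probability at least $1-2e^{-\delta}$, and we work on this event.

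Let $\hat\Theta$ be any minimizer, and let $\Delta=\eta(\hat\Theta-\Theta^*)$, where $\eta$ is the largest number in $(0,1]$ with $\|\Delta\|_{\rm nuc}\le\rho$. The feasible set is convex and contains $\Theta^*$ and $\hat\Theta$, so $\Delta\in K_\rho$. The function $F$ is convex with $F(0)=0$ and $F(\hat\Theta-\Theta^*)\le0$, so $F(\Delta)\le0$. The bound on $Z$ holds uniformly on $K_\rho$, so together with Lemmas A.1 and A.2 it gives

$$
0\ge F(\Delta)\ge\frac1{2d^2}\|\Delta\|_F^2-40\lambda^2rd^2+\lambda\|\Delta\|_{\rm nuc}-3\lambda\sqrt r\|\Delta\|_F.
$$

Since $3\lambda\sqrt r\|\Delta\|_F\le\frac1{4d^2}\|\Delta\|_F^2+9\lambda^2rd^2$, we obtain

$$
\frac1{4d^2}\|\Delta\|_F^2+\lambda\|\Delta\|_{\rm nuc}\le49\lambda^2rd^2<\lambda\rho.
$$

In particular $\|\Delta\|_{\rm nuc}<\rho$, which forces $\eta=1$. Thus $\Delta=\hat\Theta-\Theta^*$, and the same inequality yields

$$
\frac1{d^2}\|\hat\Theta-\Theta^*\|_F^2\le196\,\lambda^2rd^2=224^2\,\alpha^2\,\frac{rd(\log d+\delta)}m.\qquad\square
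$$
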